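# The maximal cluster score of random data: Gaussian limit law and exact p-value exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** How large is the best cluster in a dataset that has no structure? We determine the asymptotic distribution of the maximal cluster score of $N$ Gaussian vectors in dimension proportional to $N$. For every aspect ratio and every cluster width, the score obeys a central limit theorem with an explicit positive variance. To leading order, its fluctuation can be computed with a bounded number of passes through the data. We also obtain the exact exponent of the cluster $p$-value at every score above the typical one. The replica-symmetric prediction for this exponent is a valid bound, but it is never exact.

---

Clustering procedures return clusters even when the data are pure noise. To judge a cluster, one needs the distribution of the best score that noise can produce. This score is a maximum over a continuum of strongly correlated tests, one for each possible center.

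Łuksza, Lässig and Berg [1] treated this as a problem of quenched disorder. They derived a formula for the exponential tail by a replica-symmetric calculation, which they expected to be correct for high scores. They noted that it fails for typical scores, and that the known classes of extreme value statistics do not apply. The distribution in the range where tests are usually calibrated was left open.

We settle both regimes for Gaussian data. The main result is that the maximal score is asymptotically normal, although replica symmetry is always broken. The second result is the exact tail exponent.

The typical value of such maxima was predicted in [2,3]. Parisi-type formulas for perceptron and Hopfield free energies have recently been proved [4–7], and we claim no novelty at that level. Tail exponents [8,9] and central limit theorems [10,11] are known for mixed $p$-spin glasses. Those central limit theorems use a two-replica bound that requires a convex covariance, which the clustering problem lacks. To our knowledge, fluctuation theorems for perceptron and bipartite models have been confined to replica-symmetric regimes [12].

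Our argument squeezes the variance from two sides. A convexity property of Gaussian generating functions [13] bounds it from above by the curvature of the tail exponent. An explicit statistic, built by iterative Gaussian conditioning [14], bounds it from below. The bounds coincide, and the same convexity then forces a normal law. The tail exponent is obtained from Guerra's interpolation [15], evaluated at contact points as in [16], and from the cavity scheme of [17]. Overlaps are controlled by a pinning argument in the spirit of [18], so no ultrametricity theorem is needed.

**Data vectors and scoring.** Let $X$ be an $N\times M$ standard Gaussian matrix with rows $x_i$, where $M/N\to\alpha\in(0,\infty)$. Fix $\mu\in\mathbb R$. The maximal cluster score of [1] is
$$
S=\max_{|z|=1}\sum_{i=1}^N(x_i\cdot z-\mu)_+=\max_{|z|=1,\ \sigma\in\{0,1\}^N}\sigma\cdot(Xz-\mu\mathbf 1). \tag{1}
$$
It is convex and $\sqrt N$-Lipschitz in $X$. Put
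$$
G_N(\beta)=\frac1{N\beta}\log Ee^{\beta S},\qquad G_N(0)=\frac{ES}N .
$$

**Statistics of the maximal score.** A *profile* is an absolutely continuous, nonincreasing function $a:[0,1]\to[0,\infty)$. Write $\gamma=-a'$. For $\beta\ge0$, let $\mathcal A_\beta$ be the set of profiles for which $\gamma$ is nondecreasing and $\gamma\ge\beta$.

Let $B$ be a Brownian motion and define
$$
\Phi_a(q,x)=\sup_\sigma E\Big[\sigma(x+B_1-B_q-\mu)+\frac{a(1)}2\sigma^2+\frac12\int_q^1\gamma(r)\sigma_r^2\,dr\Big]. \tag{2}
$$
Here $\sigma\in[0,1]$ is a function of the increments of $B$ after time $q$, and $\sigma_r$ is its conditional expectation at time $r$. Set
$$
\mathcal P(a)=\Phi_a(0,0)+\frac\alpha2\int_0^1\frac{dq}{a(q)},\qquad G(\beta)=\inf_{a\in\mathcal A_\beta}\mathcal P(a).
$$

The function $\Phi_a$ can be computed from $\Phi_a(1,x)=(x-\mu+a(1)/2)_+$ by the Parisi recursion. If $\gamma=m$ on $[q,q']$, then
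$$
\Phi_a(q,x)=\frac1m\log Ee^{m\Phi_a(q',\,x+B_{q'}-B_q)}, \tag{3}
$$
read as a plain expectation when $m=0$.

To see this, take any $F(y)=\max_\theta[\theta\cdot y+V(\theta)]$, with $\theta$ in a compact subset of $\mathbb R^d$, and a step function $\gamma\ge0$. By the standard control representation [19], iterating (3) from $F$ gives
$$
\sup_{u\text{ adapted}}E\Big[F\Big(B_1+\int\gamma u\Big)-\frac12\int\gamma|u|^2\Big]
=\sup_\theta E\Big[\theta\cdot B_1+V(\theta)+\frac12\int\gamma|\theta_r|^2\Big]. \tag{4}
$$
The equality follows by exchanging suprema, the best control being $u_r=\theta_r$. General profiles follow by approximation. Applied to $S$, formula (4) also shows that $G_N$ is convex on $[0,\infty)$, with slope between $0$ and $1/2$.

**Theorem 1.** *For every $\beta\ge0$, $G_N(\beta)\to G(\beta)$. For every $s>G(0)$,*
$$
\lim_{N\to\infty}\frac1N\log P(S\ge Ns)=-\sup_{\beta\ge0}\beta\,[s-G(\beta)].
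$$

**Theorem 2.** *A minimizer $a$ of $\mathcal P$ on $\mathcal A_0$ exists. It equals a constant $a_0$ on a maximal interval $[0,q_0]$ with $q_0>0$, and*
$$
v:=\operatorname{Var}\Phi_a(q_0,B_{q_0})-\frac{\alpha q_0^2}{2a_0^2}=2G'(0+)>0 .
$$
*Moreover:*

*(a) $\operatorname{Var}S/N\to v$, and $(S-ES)/\sqrt N$ converges in law to $\mathcal N(0,v)$.*

*(b) If $x_N\to\infty$ and $x_N=o(\sqrt N)$, then $\log P(S-ES\ge x_N\sqrt N)\sim-x_N^2/(2v)$.*

*(c) For every $\varepsilon>0$ there is a randomized statistic $L$ with*
$$
\limsup_{N\to\infty}\frac1N E(S-ES-L)^2\le\varepsilon .
$$
*It is computed from a bounded number of products with $X$ and $X^{\mathsf T}$ and $O(N)$ further operations, including evaluations of fixed scalar functions.*

**The variational problem.** Integrating by parts, the last two terms of (2) become
$$
\frac12\Big[a(q)E\sigma_q^2+\int_q^1a(r)\,dE\sigma_r^2\Big].
$$
Hence $\Phi_a$ is convex and nondecreasing in $a$, and $\frac12$-Lipschitz in $a$ for the uniform norm. It is also convex, nondecreasing and $1$-Lipschitz in $x$. It follows that $G$ is convex and that $0\le G(\beta)-G(0)\le\beta/2$.

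The choice $\sigma=1$ gives $\mathcal P(a)\ge a(0)/2-\mu$, so minimizing sequences are bounded. A subsequence converges pointwise on $[0,1)$, and we extend its limit continuously to $1$. Since $r\mapsto E\sigma_r^2$ is continuous, dominated convergence and Fatou's lemma show that the limit is a minimizer.

Let $a$ be a minimizer on $\mathcal A_\beta$, and let $[0,q_0]$ be the maximal initial interval on which $\gamma=\beta$. Finiteness of $\m\mathcal P(a)$ forces $a(q_0)>0$.

**Lemma 1.** *The function $G$ is differentiable on $(0,\infty)$, and $2G'(0+)\le v$.*

*For $\beta=0$, write $\Phi=\Phi_a$ and $\kappa=\alpha/a_0^2$. Then $q_0>0$. The function $\rho(q)=E\,\partial_x\Phi(q,B_q)^2$ is positive, strictly increasing and convex on $[0,q_0]$, and*
$$
\rho(q_0)\le\kappa q_0,\qquad v=\int_0^{q_0}[\rho(q)-\kappa q]\,dq .
$$

*Proof.* For $\beta'\geq 0$ near $\beta$, let $\tilde a=a+(\beta'-\beta)(q_0-q)_+$. By (3), $\mathcal P(\tilde a)$ is smooth in $\beta'$. If $\beta'<\beta$, then $\tilde a\in\mathcal A_{\beta'}$. If $\beta'>\beta$, the profile with slope $-\max(\gamma,\beta')$ and endpoint $a(1)$ lies in $\mathcal A_{\beta'}$. It exceeds $\tilde a$ by at most $\int_{q_0}^1(\beta'-\gamma)_+=o(\beta'-\beta)$.

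Thus $G(\beta')\le\mathcal P(\tilde a)+o(|\beta'-\beta|)$, with equality at $\beta'=\beta$. For a convex function this gives differentiability when $\beta>0$. When $\beta=0$, the derivative of $\mathcal P(\tilde a)$ is $v/2$.

Now let $\beta=0$ and $a_\epsilon=\min(a,a_0-\epsilon)$. Choose $\sigma^\epsilon$ within $\epsilon^2$ of optimal for $\Phi_{a_\epsilon}(q_0,x)$. Then
$$
\Phi(q_0,x)-\Phi_{a_\epsilon}(q_0,x)\ge\frac\epsilon2(E\sigma^\epsilon)^2-\epsilon^2 .
$$
Every limit point of $E\sigma^\epsilon$ is a subgradient of $\Phi(q_0,\cdot)$ at $x$. The integral term of $\mathcal P$ increases by $\epsilon\kappa q_0/2+o(\epsilon)$. Minimality and Fatou's lemma therefore give
$$
E\,\partial_x^-\Phi(q_0,B_{q_0})^2\le\kappa q_0 .
$$

The convex function $\Phi(q_0,\cdot)$ is positive and vanishes at $-\infty$. Its left derivative is therefore positive and nonconstant. In particular, $q_0>0$. The Hermite expansion of this derivative writes $\rho$ as a power series in $q/q_0$ with nonnegative coefficients, which gives the stated properties. The formula for $v$ is Itô's isometry. ∎

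**Nested averages.** Fix $0<\beta<T$. A *system* consists of a probability space of configurations $\theta$ and a score $\mathcal H(\theta)$. The score depends on finitely many independent Gaussian vectors, each assigned a *level* in $[\beta,T]$.

Start from $T^{-1}\log\int e^{T\mathcal H}$. Remove the Gaussian vectors in decreasing order of level. For a vector of level $m$, the step is
$$
F^+\longmapsto F^-=\frac1m\log Ee^{mF^+}.
$$
Call the result $\Psi[\mathcal H]$. It is monotone in $\mathcal H$ and additive over independent systems.

The *tilted law* $\mathbb P$ draws the vectors in increasing order of level, with densities $e^{m(F^+-F^-)}$. It then draws $\theta$ from the Gibbs measure. We write $\mathbb E_t$ for expectation over two replicas that share the vectors of level at most $t$ and are conditionally independent afterwards.

We use three standard facts.

First, suppose a term $O$ is added to $\mathcal H$. The change in the recursion obeys the same recursion under $\mathbb P$. All levels are at least $\beta$, so Jensen's inequality gives
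$$
\Psi[\mathcal H+O]-\Psi[\mathcal H]\ge\frac1\beta\log\mathbb Ee^{\beta O}\ge\mathbb EO. \tag{5}
$$
If $O$ is bounded, telescoping the densities shows that each two-replica law changes by a density of at most $e^{4T\|O\|_\infty}$.

Second, suppose $\mathcal H$ contains a term $U(\xi(\theta))$, where $\xi$ is a Gaussian process depending on a parameter. Let $C^t$ be the covariance of its part of level at most $t$. Gaussian integration by parts [15] gives the contribution of this term to the derivative:
$$
\dot\Psi=\frac12\mathbb E\big[(U''+TU'^2)\,\dot C^T(\theta,\theta)\big]
-\frac12\int_\beta^T\mathbb E_t\big[U'_{(1)}U'_{(2)}\,\dot C^t(\theta,\theta')\big]\,dt. \tag{6}
$$
The subscripts refer to the two replicas. Linear terms correspond to $U(x)=x$.

Third, suppose $\mathcal H$ is $D$-Lipschitz in a standard Gaussian vector, possibly a sum of pieces at several levels. By Girsanov's theorem, under $\mathbb P$ this vector is a standard Gaussian plus a shift of norm at most $TD$. In particular, $\mathbb E\|X\|_{\rm op}\le CT\sqrt N$ in all systems below.

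**Overlaps of cluster centers.** Suppose the configuration includes a center $z$ of fixed norm at most $1$. Let $R=z\cdot z'$ and $\bar R(t)=\mathbb E_tR$. This is the mean squared norm of a martingale, so it is nondecreasing with values in $[0,1]$.

Take a partition $\beta=t_0<\dots<t_K=T$ of mesh at most $\delta$ that contains all levels of the system. Let $\epsilon$ be smaller than its shortest gap. Add to the score the *probes*
$$
\sqrt N\sum_{j=1}^K\omega_j\cdot z,\qquad\omega_j\sim\mathcal N(0,\epsilon I),
$$
where $\omega_j$ has an adjustable level $m_j\in[t_{j-1},t_j]$. By (6), they raise $\Psi$ by an amount between $0$ and $NTK\epsilon/2$. Let $\bar m_j$ be the midpoints of the cells, and put
$$
\Psi^\circ(\mathbf m)=\Psi(\mathbf m)-N|\mathbf m-\bar{\mathbf m}|^2 .
$$

**Lemma 2.** *Every maximizer of $\Psi^\circ$ satisfies $|m_j-\bar m_j|\le\epsilon/4$ for all $j$. If $\mathbf m$ satisfies these inequalities and maximizes $\Psi^\circ$ up to $o(N)$, then*
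$$
\int_\beta^T\mathbb E_t|R-\bar R(t)|\,dt\le8\delta+o(1), \tag{7}
$$
*uniformly over systems.*

*Proof.* Fix one probe, of level $m$. Reveal it as a Brownian motion over times $r\in[0,\epsilon]$. Let $\bar z_r$ and $\Gamma_r$ be the conditional mean and covariance of $z$ under $\mathbb P$. Let $F_r$ be the corresponding value of the recursion. Its gradient in the probe is $\sqrt N\bar z_r$.

By Itô's formula and Girsanov's theorem, there is a $\mathbb P$-Brownian motion $W$ such that
$$
d\bar z_r=N^{-1/2}\nabla^2F_r\,dW_r,\qquad
\ell:=F_\epsilon-F_0=\sqrt N\int_0^\epsilon\bar z_r\cdot dW_r+\frac{mN\epsilon}2A,
$$
where $A=\epsilon^{-1}\int_0^\epsilon|\bar z_r|^2dr$. Thus $\partial_m\Psi=\mathbb E\ell/m\in[0,N\epsilon/2]$, which proves the first assertion.

Moving the level to $m+u$ changes $F_0$ by $(m+u)^{-1}$ times the logarithm of the conditional mean of $e^{u\ell}$. Jensen's inequality as in (5), together with near-maximality, gives for small $u$ of either sign
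$$
\frac1\beta\log\mathbb E\exp\frac{\beta u\ell}{m+u}\le N\big[2(m-\bar m)u+u^2\big]+o(N).
$$
Apply Markov's inequality, and let $N\to\infty$ and then $u\to0$. This shows that $\ell/N$ concentrates. The stochastic integral is $O(\sqrt N)$, so $\mathbb E|A-\mathbb EA|\to0$. Also $\mathbb EA\le\bar R(m)$.

Next, a step of the recursion at level $m'$ satisfies
$$
\nabla^2F^-=\mathbb E[\nabla^2F^+]+m'\operatorname{Cov}(\nabla F^+),
$$
conditionally on the earlier vectors. All later levels are at least $m$, so $\nabla^2F_r\succeq mN\Gamma_r$. Since $|\bar z_r|\le1$,
$$
m^2N\int_0^\epsilon\mathbb E\|\Gamma_r\|_{\rm HS}^2\,dr\le1 .
$$

For replicas separated at a level $t<m$, conditional independence gives
$$
\mathbb E_t(R-\bar z_r\cdot\bar z_r')^2\le2\,\mathbb E\|\Gamma_r\|_{\rm op}.
$$
Average over $r$ and use $2\bar z_r\cdot\bar z_r'\le|\bar z_r|^2+|\bar z_r'|^2$. Up to errors vanishing in $L^1$,
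$$
R\le\tfrac12(A+A')\le\bar R(m).
$$

For each $t\le T-2\delta$ there is a probe with level in $(t,t+2\delta]$. Hence
$$
\mathbb E_t|R-\bar R(t)|=2\,\mathbb E_t(R-\bar R(t))_+\le2[\bar R(t+2\delta)-\bar R(t)]+o(1).
$$
These values of $t$ contribute at most $4\delta+o(1)$ to (7). The remaining values contribute at most $4\delta$. ∎

**Maximal clusters: the upper bound.** We prove the bound with arbitrary external fields and shifts, because both will arise from conditioning.

**Proposition 3.** *Let $\beta\ge0$, $q\in[0,1)$ and $a\in\mathcal A_\beta$. For $y,b\in\mathbb R^N$ with $|b|\le C\sqrt N$, put*
$$
F=\max_{\sigma\in\{0,1\}^N}\Big[\sqrt{1-q}\,|X^{\mathsf T}(\sigma-b)|+\sigma\cdot(y-\mu\mathbf 1)\Big].
$$
*Then, uniformly in $y$ and $b$,*
$$
\frac1\beta\log Ee^{\beta F}\le\sum_i\Phi_a\big(q,y_i-a(q)b_i\big)+\frac{a(q)}2|b|^2+\frac M2\int_q^1\frac{dr}{a(r)}+o(N). \tag{8}
$$
*For $\beta=0$ the left side means $EF$.*

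*Proof.* By Jensen's inequality and uniform approximation of $a$ from above, we may assume that $\beta>0$, that $a(1)>0$, and that $\gamma$ is a step function. Take $T>\max\gamma$ and a partition containing the values of $\gamma$. Let $\zeta(t)$ be the length of $\{r\in[q,1]:\gamma(r)\le t\}$.

*The interpolation.* Configurations are pairs $(\sigma,z)$ with $|z|^2=1-q$, under the uniform measure. Write $\tilde\sigma=\sigma-b$. For $\tau\in[0,1]$, use the probes together with
$$
\mathcal H_\tau=\sqrt\tau\,\tilde\sigma\cdot Xz+\sqrt{1-\tau}\,Y\cdot\tilde\sigma+\frac{1-\tau}2a(1)|\tilde\sigma|^2+\sigma\cdot(y-\mu\mathbf 1)+\sqrt N H\cdot z .
$$
The Gaussian terms are as follows.

- The matrix $X$ has level $\beta$.
- The vector $Y$ is a sum of independent pieces. Those of level at most $t$ have total covariance $\zeta(t)I$.
- The vector $H$ has a piece of covariance $\pi_jI$ at each level $t_j$ with $j<K$.

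Define
$$
\varpi(t)=a(1)+T(1-q)-\int_t^T\zeta=a(q+\zeta(t))+t\zeta(t),
$$
$$
g(\tau)=\max_{\pi\ge0,\ \mathbf m}\Big[\Psi^\circ-\frac N2\sum_j\varpi(t_j)\pi_j\Big].
$$

*The field on the center.* Let $\Psi_H$ be the nested average of $\sqrt{N(1-q)}\,|H|$. We claim that
$$
\Psi_H-\frac N2\sum_j\varpi(t_j)\pi_j\le\frac M2\int_q^1\frac{dr}a . \tag{9}
$$
Consider a path in the variables $(r,\pi)$ starting at $(q,0)$. For each level $t=t_j$ in turn, first move $r$ across $\{\gamma=t\}$, and then increase $\pi$ by $\pi_j$. Along this path, $da=-t\,dr$.

Put $\hat\alpha=M/N$. Define $\lambda$ by $d\lambda=t\,d\pi$, with initial value $\hat\alpha/a(q)$. Use
$$
\sqrt{N(1-q)}\,|H|\le\frac{N(1-q)\lambda_{\rm end}}2+\frac{|H|^2}{2\lambda_{\rm end}}
$$
and carry out the Gaussian integrals. This gives
$$
\frac{2\Psi_H}N\le(1-q)\lambda_{\rm end}+\hat\alpha\int\frac{d\pi}\lambda
=\int\lambda\,dr+\int t(r-q)\,d\pi+\hat\alpha\int\frac{d\pi}\lambda .
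$$
Therefore $2/N$ times the left side of (9) minus its right side is at most
$$
\int\Big(\lambda-\frac{\hat\alpha}a\Big)dr-\int\Big(a-\frac{\hat\alpha}\lambda\Big)d\pi=-\int\frac{d\chi(a\lambda)}t,
$$
where $\chi(x)=x-\hat\alpha-\hat\alpha\log(x/\hat\alpha)$. The function $\chi$ is nonnegative and starts at zero, while $1/t$ decreases. Summation by parts proves (9).

Applying (9) to $a-a(1)/2$ shows that the expression defining $g$ tends to $-\infty$ as $\sum_j\pi_j\to\infty$. Its maximum is therefore attained.

*The endpoints.* At $\tau=0$ the system decouples. Bound the Gibbs integral by the maximum and use (4). Expanding the squares shows that coordinate $i$ contributes at most $\Phi_a(q,y_i-a(q)b_i)+a(q)b_i^2/2$. By (9), $g(0)$ is at most the main terms of (8) plus $NTK\epsilon/2$.

At $\tau=1$, take $\pi=0$ and $\mathbf m=\bar{\mathbf m}$, and discard the probes. Restrict the Gibbs integral to the best $\sigma$ and to a cap of angular radius $T^{-2}$ about the best $z$. By (5) and the bound on $\mathbb E\|X\|_{\rm op}$,
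$$
g(1)\ge\frac1\beta\log Ee^{\beta F}-CN\frac{\log T}T .
$$

*The derivative.* The function $g$ is locally Lipschitz on $(0,1)$ and continuous on $[0,1]$. Almost everywhere, its derivative equals $\partial_\tau\Psi$ at a maximizer. Let $Q(t)=\mathbb E_t\,\tilde\sigma\cdot\tilde\sigma'$. By (6) and Lemma 2,
$$
2g'(\tau)\le-\int_\beta^TQ(t)[\bar R(t)-\zeta(t)]\,dt-a(1)\,\mathbb E|\tilde\sigma|^2+C\delta N+o(N).
$$

Optimality in $\pi_j$ and (6) give $\int_{t_j}^T(\bar R-\zeta)\ge-a(1)$. Hence $\int_t^T(\bar R-\zeta)\ge-a(1)-\delta$ for every $t$. The function $Q$ is nonnegative, nondecreasing and at most $\mathbb E|\tilde\sigma|^2$. Summation by parts now yields $g'(\tau)\le C\delta N+o(N)$.

Let $N\to\infty$, $\epsilon\to0$, $\delta\to0$ and $T\to\infty$, in that order. ∎

**Maximal clusters: the lower bound.**

**Proposition 4.** *For $\beta>0$, $\liminf G_N(\beta)\ge G(\beta)$.*

*Proof.* Fix integers $n,n'$ with $n'/n<\alpha$. Let $\Psi_{N,M}$ belong to the system with score $\sum_i(x_i\cdot z-\mu)_+$ and probes, where $z$ is uniform on the unit sphere and $X$ has level $\beta$.

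We bound the increment of $\max\Psi^\circ$ from $(N,M)=(kn,kn')$ to $(N+n,M+n')$. We pass through the *base system* $(N,M+n')$, with score $\mathcal H$.

*Removing dimensions.* Fix $\eta>0$ and put $U_0(x)=-x^2/(2\eta)$. Let $e_1,\dots,e_{n'}$ be new standard Gaussian vectors of level $\beta$. We claim that, for large $N$,
$$
\Psi\Big[\mathcal H+\sum_jU_0(e_j\cdot z)\Big]\ge\Psi_{N,M}-C\frac{\log T}T, \tag{10}
$$
with $C$ independent of $T$.

By rotation invariance, assume that the $e_j$ span the last $n'$ coordinates. Write $z=(\sqrt{1-|z''|^2}\,z',z'')$. Restrict to $|z''|^2\le1/(T^2M)$, a set of measure at least $cT^{-n'}$.

The score $\mathcal H$ is convex in $z$. Jensen's inequality in the symmetric variable $z''$ therefore replaces $z$ by $(\vartheta z',0)$, where $1-\vartheta\le1/(T^2M)$. Replacing $\vartheta$ by $1$ and dropping $U_0$ costs at most
$$
\frac1{T^2M}\Big(\sqrt N\|X\|_{\rm op}+\sqrt N\,\Big|\sum_j\omega_j\Big|+\sum_j\frac{|e_j|^2}{2\eta}\Big).
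$$
When $K\epsilon\le1$, the tilted mean of this quantity is $O(1/T)$. Now (5) proves (10).

*Choosing the probes.* Let $\mathbf m$ maximize $\Psi^\circ_{N,M}$. By (10), the base system has $\Psi^\circ(\mathbf m)\ge\max\Psi^\circ_{N,M}-O(1)$. Adding data vectors and strengthening the probes can only increase $\Psi$.

Consequently, if the maximum of the base system exceeds $\max\Psi^\circ_{N,M}+\sqrt N$, the increment is at least $\sqrt N-O(1)$, which is more than we need. Otherwise $\mathbf m$ is a near-maximizer for the base system, and (7) holds there.

*Adding terms.* Let $\xi$ be a standard normal variable split into independent pieces. Those of level at most $t<T$ have total variance $\bar R(t)$, and the remainder has level $T$. Write $\psi(U)$ for the nested average of $U(\xi)$.

For finitely many bounded Lipschitz functions $U_j$, and independent standard Gaussian vectors $e_j$ of level $\beta$,
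$$
\Big|\Psi\Big[\mathcal H+\sum_jU_j(e_j\cdot z)\Big]-\Psi[\mathcal H]-\sum_j\psi(U_j)\Big|\le C_{T,U}\,\delta+o(1). \tag{11}
$$
To prove this, mollify and interpolate through $\sqrt\tau\,e_j\cdot z+\sqrt{1-\tau}\,\xi_j$, where the $\xi_j$ are independent copies of $\xi$. The first term of (6) vanishes. The second has $\dot C^t=R-\bar R(t)$. The two-replica laws have bounded density with respect to those of the base system, so (7) gives (11).

The splitting of $\xi$ defines a profile $a\in\mathcal A_\beta$ with $a(1)=0$, whose slopes $\gamma$ are the successive levels. By (3) and by Gaussian integration, respectively,
$$
\psi\big((\cdot-\mu)_+\big)=\Phi_a(0,0),\qquad\psi(U_0)=-\frac12\int_0^1\frac{dq}{a+\eta}.
$$

Both functions can be truncated at height $\pm D$, with errors that vanish as $D\to\infty$ uniformly in $\bar R$. For the first, (5) and Girsanov's theorem bound the error by $E(B_1+T-\mu-D)_+$. For the second, subadditivity of fractional powers gives
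$$
e^{\beta\psi(\max(U_0,-D))}\le e^{\beta\psi(U_0)}+e^{-\beta D},
$$
and $\psi(U_0)\ge-1/(2\eta)$.

Apply (11) once to the $n$ new data vectors and once to the $n'$ terms in (10). In both cases truncation goes in the required direction. Up to the errors described above and $nK\epsilon^2$, the increment is at least
$$
n\Phi_a(0,0)+\frac{n'}2\int_0^1\frac{dq}{a+\eta}\ \ge\ n\Big[\frac{n'}{n\alpha}G(\beta)-\frac\eta2\Big].
$$
Here we used $\Phi_a\ge\Phi_{a+\eta}-\eta/2$ and $\Phi_{a+\eta}\ge0$.

Sum over $k$, and recall that $S$ increases with both $N$ and $M$. Then let $k\to\infty$, $\epsilon\to0$, $\delta\to0$, $D\to\infty$, $T\to\infty$, $\eta\to0$ and $n'/n\uparrow\alpha$, in that order. ∎

*Proof of Theorem 1.* Proposition 3 with $q=0$ and $y=b=0$, together with Proposition 4, gives convergence for $\beta>0$. The case $\beta=0$ follows because $G_N$ and $G$ vary by at most $\beta/2$ on $[0,\beta]$.

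By Lemma 1, the convex function $\beta G(\beta)$ is differentiable. Its derivative starts at $G(0)$. It tends to infinity because $G(\beta)\ge\beta/2-\mu$. The exponential Markov inequality and the tilting argument of the Gärtner–Ellis theorem [20] give the tail exponent. ∎

**Locating the maximal cluster.** From now on, $a$ is the minimizer at $\beta=0$, with the notation of Lemma 1. Define
$$
r_0=0,\qquad r_j=\rho(r_{j-1})/\kappa,\qquad c_j=\sqrt{r_j-r_{j-1}} .
$$
By Lemma 1, the $r_j$ stay below $q_0$ and increase strictly to the first zero $r_\infty$ of $\rho(q)-\kappa q$. By convexity, this function is nonpositive on $[r_\infty,q_0]$. Hence
$$
v_*:=\int_0^{r_\infty}[\rho(q)-\kappa q]\,dq\ \ge\ v,\qquad v_*>0 . \tag{12}
$$

We construct orthonormal vectors $w_j\in\mathbb R^N$ and $z_j\in\mathbb R^M$. Let $\Pi_j$ and $\Pi'_j$ be the projections onto the first $j$ of them. Start with $Y_0=0$, and put $\phi_j=\partial_x\Phi(r_j,Y_j)$, evaluated coordinatewise.

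At step $j\ge1$, obtain $w_j$ from $\phi_{j-1}$ by Gram–Schmidt, choosing it arbitrarily in the degenerate case. Then set
$$
h_j=(I-\Pi'_{j-1})X^{\mathsf T}w_j,\qquad z_j=h_j/|h_j|,
$$
$$
g_j=(I-\Pi_j)Xz_j+\Pi_j\xi_j,\qquad Y_j=Y_{j-1}+c_jg_j,
$$
where the $\xi_j$ are now auxiliary standard Gaussian vectors.

Given the past, $h_j$ is standard Gaussian in $M-j+1$ dimensions, and $g_j$ is standard Gaussian in $\mathbb R^N$. After $k$ steps,
$$
X=\sum_{j\le k}\big[w_jh_j^{\mathsf T}+(I-\Pi_j)g_jz_j^{\mathsf T}\big]+(I-\Pi_k)\tilde X . \tag{13}
$$
Here, conditionally on these steps, $\tilde X$ is a standard Gaussian matrix acting on the orthogonal complement of $z_1,\dots,z_k$.

Below, $k$ is fixed and error terms are understood in probability. Coordinatewise, the vectors $\phi_{j-1}-\phi_{j-2}$ are orthogonal martingale increments with second moment $\kappa c_j^2$, where $\phi_{-1}=0$. By the law of large numbers,
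$$
w_j=\frac{\phi_{j-1}-\phi_{j-2}}{c_j\sqrt{N\kappa}}+o(1),\qquad|h_j|^2=\alpha N+o(N). \tag{14}
$$

The iteration need not find the maximal cluster. It does, however, determine the projections of that cluster onto the explored directions.

**Lemma 5.** *Let $(\sigma,z)$ attain the maximum in (1). For every $k$,*
$$
z\cdot z_j\to c_j\quad(j\le k),\qquad\frac1N(\sigma-\phi_k)\cdot f\to0,
$$
*where $f$ is any fixed bounded function of $(g_1,\dots,g_k)$, applied coordinatewise.*

*Proof.* Assume the first assertion for $j\le k$; it is empty for $k=0$. We deduce the second assertion, and the first for $j=k+1$.

Put $b=\Pi_k\sigma$. By the induction hypothesis and Cauchy–Schwarz, up to $o(N)$,
$$
\sum_{j\le k}(w_j\cdot\sigma)(h_j\cdot z)\le\sqrt{Mr_k}\,|b|\le\frac{Mr_k}{2a_0}+a_0\,\sigma\cdot b-\frac{a_0}2|b|^2 .
$$
For fixed real $\eta,\eta'$, set
$$
S'=S+\eta\,\sigma\cdot f+\eta'\sqrt N\,h_{k+1}\cdot z,
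$$
$$
y=Y_k+a_0b+\eta f,\qquad b'=b-\eta'\sqrt Nw_{k+1}.
$$
Since $|\Pi_jg_j|=O(1)$ and $h_{k+1}=\tilde X^{\mathsf T}w_{k+1}$, equation (13) gives
$$
S'\le\frac{Mr_k}{2a_0}-\frac{a_0}2|b|^2+\sqrt{1-r_k}\,|\tilde X^{\mathsf T}(\sigma-b')|+\sigma\cdot(y-\mu\mathbf 1)+o(N).
$$

For each fixed $b$, apply Proposition 3 with $\beta=0$, conditionally on the first $k$ steps. The vector $b/\sqrt N$ lies in a $k$-dimensional unit ball. Gaussian concentration and a finite net therefore make the bound hold for all $b$ at once.

We have $|b'|^2=|b|^2+N\eta'^2$ and $a=a_0$ on $[0,r_k]$. All dependence on $b$ cancels, leaving
$$
S'\le\sum_i\Phi\big(r_k,(Y_k+\eta f+a_0\eta'\sqrt Nw_{k+1})_i\big)+\frac M2\int_0^1\frac{dq}a+o(N).
$$

Because $r_k<q_0$, the function $\Phi(r_k,\cdot)$ has bounded second derivative, and $E\Phi(r_k,B_{r_k})=\Phi(0,0)$. Theorem 1 and Gaussian concentration give $S=N\mathcal P(a)+o(N)$. Taylor expansion thus yields
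$$
\eta\,\frac{(\sigma-\phi_k)\cdot f}N+\eta'\,\frac{h_{k+1}\cdot z-a_0\,\phi_k\cdot w_{k+1}}{\sqrt N}\le C(\eta^2+\eta'^2)+o(1).
$$
Taking $\eta$ and $\eta'$ small and of either sign shows that both fractions tend to zero. Finally, (14) and $a_0\sqrt\kappa=\sqrt\alpha$ give $z\cdot z_{k+1}\to c_{k+1}$. ∎

**Fluctuations of the maximal score.**

*Proof of Theorem 2.* Define
$$
u_j(y,g)=\Phi(r_j,y+c_jg)-\Phi(r_{j-1},y)-c_jg\,\partial_x\Phi(r_{j-1},y),
$$
$$
U_j=\sum_iu_j(Y_{j-1,i},g_{j,i}),\qquad V_j=\frac{c_j^2}{2a_0}\big[|h_j|^2-(M-j+1)\big].
$$
The variables $V_1,U_1,V_2,U_2,\dots$ are martingale differences. Their second moments satisfy
$$
\frac{EU_j^2}N=\int_{r_{j-1}}^{r_j}\rho(q)\,dq-\kappa r_jc_j^2,\qquad\frac{EV_j^2}N\to\frac{\kappa c_j^4}2 .
$$
For $L_k=\sum_{j\le k}(U_j+V_j)$, it follows that
$$
\frac{EL_k^2}N\to\int_0^{r_k}[\rho(q)-\kappa q]\,dq . \tag{15}
$$

We next compute the covariance of $S$ with each term. Condition on the past and on the part of $X$ independent of $h_j$. The gradient of $S$ in $h_j$ is $(w_j\cdot\sigma)(I-\Pi'_{j-1})z$. Gaussian integration by parts, Lemma 5 and (14) give
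$$
E[SV_j]=\frac{c_j^2}{2a_0}E[(w_j\cdot\sigma)(h_j\cdot z)]=\frac{N\kappa c_j^4}2+o(N).
$$

Similarly, the gradient of $S$ in $g_j$ is $(z\cdot z_j)(I-\Pi_j)\sigma$. The function $u_j$ has mean zero in $g$ and bounded derivative $\partial_gu_j=c_j(\phi_j-\phi_{j-1})$. Its Hermite expansion shows that $u_j=gf_j-\partial_gf_j$, with the bounded function
$$
f_j(y,g)=\int_0^1E\,(\partial_gu_j)\big(y,\tau g+\sqrt{1-\tau^2}B_1\big)\,d\tau .
$$
Lemma 5 and (14) give $\Pi_j\sigma=\phi_{j-1}+o(\sqrt N)$. Integrating by parts and using Lemma 5 once more,
$$
\frac{E[SU_j]}N=\frac1NE\big[(z\cdot z_j)\,f_j\cdot(I-\Pi_j)\sigma\big]\longrightarrow E[f_j\,\partial_gu_j]=Eu_j^2 .
$$
Thus $E[SL_k]=EL_k^2+o(N)$, and
$$
E(S-ES-L_k)^2=\operatorname{Var}S-EL_k^2+o(N). \tag{16}
$$

By (15) and (16), $\liminf\operatorname{Var}S/N\ge v_*$. On the other hand, convexity of $G_N$ gives, for $0<\beta'\le\beta$,
$$
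\frac{\operatorname{Var}S}{2N}=G_N'(0)\le\frac{G_N(\beta')-G_N(0)}{\beta'}\le\frac{G_N(\beta)-G_N(0)}\beta . \tag{17}
$$
Let $N\to\infty$ and then $\beta\to0$. Theorem 1, Lemma 1 and (12) give
$$
v_*\le\liminf\frac{\operatorname{Var}S}N\le\limsup\frac{\operatorname{Var}S}N\le2G'(0+)\le v\le v_* .
$$
All these quantities are therefore equal and positive. Part (c) follows from (15) and (16), with $L=L_k$ and $k$ large.

Finally, (17) now shows that for every sequence $\beta_N\downarrow0$,
$$
\log Ee^{\beta_N(S-ES)}=N\beta_N^2\,[v/2+o(1)] .
$$
Take $\beta_N=\theta/\sqrt N$ with $\theta>0$. The variables $(S-ES)/\sqrt N$ are uniformly sub-Gaussian. Every subsequential limit therefore has an entire generating function, equal to $e^{v\theta^2/2}$ for $\theta>0$. This proves (a).

Taking $\beta_N=\theta x_N/\sqrt N$ and tilting as in Theorem 1 proves (b). ∎

**Application to the replica-symmetric formula.** For the straight profile $a(q)=a_1+\beta(1-q)$, recursion (3) gives
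$$
\beta\mathcal P(a)=\log Ee^{\beta(B_1-\mu+a_1/2)_+}+\frac\alpha2\log\frac{a_1+\beta}{a_1}.
$$
Its minimum over $a_1>0$, which is attained, is the formula of [1]. By Theorem 1 it is an upper bound.

**Corollary.** *For every $\alpha$, $\mu$ and $\beta\ge0$, no straight profile is optimal. The formula of [1] therefore overestimates $P(S\ge Ns)$ by an exponential factor for every $s>G(0)$.*

*Proof.* Bend the profile to $a_\epsilon=a-\epsilon(q-r)_+$, with $r$ close to $1$. The integral term of $\mathcal P$ increases by at most $C\epsilon(1-r)^2$.

By (4), an optimal $\sigma$ for $a_\epsilon$ is the indicator that a Brownian motion with bounded drift ends above $\mu-a_\epsilon(1)/2$. By (3), the density of this process at times $q\ge1/2$ is bounded below on compact sets. With probability at least $c\sqrt{1-q}$, it lies within $\sqrt{1-q}$ of the threshold. On that event, $\sigma_q$ is bounded away from $0$ and $1$.

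Using this $\sigma$ in (2) for the straight profile gives
$$
\Phi_a(0,0)-\Phi_{a_\epsilon}(0,0)\ge\frac\epsilon2\int_r^1E[\sigma_q(1-\sigma_q)]\,dq\ge c\,\epsilon(1-r)^{3/2}.
$$
For $r$ close enough to $1$, this gain exceeds the cost.

Whenever the replica-symmetric exponent is positive, its Legendre supremum is attained at some $\beta>0$, so the true exponent is strictly larger. The true exponent is also positive for every $s>G(0)$, which covers the remaining case. ∎

**Conclusions.** One variational function $G$ describes the significance of clusters on all three scales. Its value at zero is the typical score per vector. Its slope at zero gives the variance of the normal limit. The Legendre transform of $\beta G(\beta)$ is the $p$-value exponent.

The fluctuations come entirely from the flat initial part of the optimal profile, which a short iteration can explore. Replica symmetry breaking affects them only through the function $\Phi_a(q_0,\cdot)$ and the constants $q_0$ and $a_0$.

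Our results assume a Gaussian null model. The normal law is centered at the exact mean $ES$, which we determine only up to $o(N)$. Finer asymptotics of the mean, non-Gaussian data and the far lower tail are not treated here.
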